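# An Additive Approximation Scheme for Stochastic Economic Lot Scheduling with Lost Sales

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic economic lot scheduling problem is a semi-Markov decision problem whose state space grows exponentially with the number of products. We consider the version with Poisson demands, lost sales and finite buffers, in which a lot has a deterministic, sequence-independent duration and enters stock on completion. For every $\epsilon>0$, we compute a policy whose long-run average profit is within $\epsilon V$ of that of the best adaptive policy. Here $V$ is the sum, over products, of the revenue rate of the demand or the holding cost rate of a full buffer, whichever is larger. The running time is a very large function of $\epsilon$ times a fixed polynomial in the input length and the buffer sizes. There is no restriction on the number of products, the load, or the ratios between the products' time scales. The guarantee becomes relative when the load is bounded and the profit margin is bounded below. Unless P = NP, the optimal profit cannot be computed to this accuracy in time that is also polynomial in $1/\epsilon$.

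**Keywords:** Semi-Markov decision problems, Lot scheduling, Curse of dimensionality, Multiple time scales.

## 1 Introduction

In many production systems, one machine makes several products to stock in the face of random demand. Deciding which product to make next, and in what quantity, is the Stochastic Economic Lot Scheduling Problem (SELSP). It is a Semi-Markov Decision Problem (SMDP) whose state lists all the stocks. Even with buffers of three units, $n$ products give $4^n$ states.

Gosavi [7] developed average-cost reinforcement learning (RL) in order to find near-optimal policies for SMDPs that are too large for dynamic programming. His test case has one product, Poisson demand, a finite buffer and lost sales, and his closing research agenda names the SELSP as a large problem to attack. Convergence theory for tabular RL does not reach this goal, because the table is as large as the state space. The underlying question is whether any method can find a provably near-optimal policy without exponential effort.

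The main difficulty is that a long lot blocks every product whose stock runs out in the meantime. A good policy may build up those stocks beforehand, and may time the long lot according to the demand it has seen. This can happen on many time scales at once.

We make two contributions. First, we answer the question positively, with an additive error, for the lost-sales model described in the abstract (Theorem 1). The effort is polynomial in the sum of the buffer sizes, whereas the number of states grows with their product. Second, we show that polynomial dependence on the accuracy is impossible unless P = NP (Theorem 2). The algorithm needs the model parameters, and its constants make it impractical as it stands.

Section 2 reviews the literature, and Section 3 gives the model. Section 4 presents the algorithm, Section 5 two approximation lemmas, and Section 6 the analysis. Section 7 treats hardness, and Section 8 concludes.

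## 2 Overview of the Related Literature

The SELSP is surveyed in [17]. Federgruen and Katalan [3] optimize within cyclic base-stock policies, and Markowitz, Reiman and Wein [12] study dynamic cyclic policies in heavy traffic. RL and simulation-based search are tested in [11, 14]. These works do not bound the distance to the unrestricted optimum on every instance. Recent constant-factor guarantees for lost-sales systems [9] do not involve a shared machine.

For general SMDPs, Yu, Wan and Sutton [18] prove convergence of a relative value iteration form of Q-learning. Optimal model-free sample bounds are now available for Markov decision problems [19]. Both results concern methods that store a value for every state-action pair.

Our model is a restless bandit with service times. General restless bandits are PSPACE-hard [13]. Whittle's relaxation [16] is asymptotically tight, under a stability condition, when many arms are served at once [15]. Here only one is served at a time. The closest guarantees known to us are the factor 2 of Guha, Munagala and Shi [6] for monotone bandits, and the approximation scheme of Kleinberg and Immorlica [10] for recharging bandits. In the latter, plays have unit length and the expected reward depends only on the time since the last play. We know of no earlier approximation scheme for an SELSP with an arbitrary number of products.

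We borrow several ideas. The principle that waiting does not hurt an arm appears in [6, 10], and [10] treats a few important arms separately. Discarding an unimportant band of scales is a form of shifting [8]. Lemma 3 combines Lagrangian decomposition [16] with martingale penalties as in [1].

## 3 Underlying Framework

### 3.1 The Model

Product $i\in\{1,\dots,n\}$ has a stock $X_i\in\{0,\dots,B_i\}$, where $B_i\ge1$. Demands form independent Poisson processes with rates $\lambda_i>0$. A demand earns $r_i>0$ if it finds stock, and is lost otherwise. Each unit in stock costs $h_i\ge0$ per unit time.

A free machine may idle, or start a *lot* of $q$ units of product $i$ with $1\le q\le B_i-X_i$. The lot takes time $p_i(q)>0$, costs $K_i(q)\ge0$, cannot be interrupted, and joins the stock on completion. The functions $p_i$ and $K_i$ include the setup and may be any nondecreasing functions. The input lists all these data as rational numbers, so its length is at least $\sum_iB_i$.

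A policy is any nonanticipating, possibly randomized rule. It may start lots at any time and may observe lost demands. (If lost demands are hidden, a simulated Poisson stream can replace them.) Let $\rho^*$ be the supremum, over policies and initial stocks, of the upper limit of the expected profit per unit time. Put
$$v_i=\max(\lambda_ir_i,\,h_iB_i),\qquad V=\sum_iv_i,\qquad \beta_i=v_i/\lambda_i .$$
In the construction and its analysis we scale money so that $V=1$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $O(\cdot)$ hides absolute constants only.

### 3.2 Rewards at Delivery

Let $G_i(x)=\sum_{y=1}^x(r_i-h_iy/\lambda_i)$. Between deliveries, the sum of $G_i(X_i)$ and the accumulated revenue net of holding cost has zero drift. Since $G_i$ is bounded, the average profit is unchanged if we count only a *reward*
$$G_i(x+q)-G_i(x)-K_i(q)$$
for each lot delivered to stock $x$. Thus a unit entering position $y$ has value $r_i-h_iy/\lambda_i$. This value is nonincreasing in $y$ and lies in $[-\beta_i,\beta_i]$. In every time interval,
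$$\text{units of } i\text{ delivered}\ \le\ B_i+\text{demands for } i. \tag{1}$$
Hence product $i$ earns at most $v_i$ per unit time, and $\rho^*\le1$.

### 3.3 Book Stocks

Our policy keeps a pessimistic *book stock* for each product:
$$x_1=B_i,\qquad x_{t+1}=(x_t-\hat D_t)^++a_t,\qquad 0\le a_t\le B_i-x_t. \tag{2}$$

**Lemma 1:** *Consider successive disjoint time intervals, with no deliveries between them. Suppose that interval $t$ contains deliveries of $a_t$ units and at least $\hat D_t$ demands. Then the real stock is at most $x_t$ before these deliveries, and the units are worth at least $G_i(x_t+a_t)-G_i(x_t)$.*

*Proof:* Sell the oldest units first and use induction. At most $(x_t-\hat D_t)^+$ old units survive interval $t$. The $y$th new unit enters a position no higher than $x_t+y\le B_i$. *Q.E.D.*

So stretching an interval never reduces the guaranteed reward. It costs only time, which we shall price at $V=1$ per unit.

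## 4 The New Algorithm

The algorithm sorts the products into a bounded number of levels, from fast to slow. Each level offers machine time to the slower levels, in pieces of specified lengths.

### 4.1 Time Scales

Let $1/\epsilon\ge2$ be an integer. Let $T_i$ be the least power of two, with negative exponents allowed, that is at least $B_i/\lambda_i$. Then $\beta_iB_i\le v_iT_i$.

Given a threshold $\delta_0$, call a product *heavy* if $v_i>\delta_0$. The *critical points* are the $T_i$ of the heavy products, the smallest and largest $T_i$, and at most $1/\epsilon$ further values $T_i$. The latter are chosen so that the products strictly between two consecutive critical points have $\sum v_i\le\epsilon$. There are at most $k=\lceil1/\delta_0\rceil+1/\epsilon+2$ critical points. Put $\eta=\epsilon/k$.

For each power of two $A$, fix powers of two
$$A\ll A_1\ll A_2\ll A_3\ll A_4\ll1/\delta. \tag{3}$$
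This means that each is a sufficiently large computable function of $\epsilon$, $k$ and its predecessors. None depends on the instance.

Let $M_1=2$, and let $M_{s+1}$ be the value of $A_4^2$ obtained from $A=M_s^2$. An index $s\le k^2+1/\epsilon$ is *usable* if no ratio of critical points lies in $(M_s,M_{s+1}]$. At least $1/\epsilon$ indices are usable. We take a single $\delta<\delta_0$ that is small enough for all $s\le k^2+1/\epsilon$.

The algorithm tries $1/\epsilon$ thresholds $\delta_0$. The first is $\epsilon$, and each later one is the $\delta$ of its predecessor. A *trial* consists of such a threshold and a usable index $s$.

Fix a trial and put $A=M_s^2$. Being within a factor $M_s$ is an equivalence relation on the critical points. Choose representatives $c_1<\dots<c_m$, and put $c_0=0$. Then $m\le k$ and $c_{j+1}>A_4^2c_j$. A positive number is *near* $c_j$ if it is within a factor $A$ of $c_j$. It is *far* if it is not within a factor $A_4$ of any $c_j$. If it is neither near some $c_j$ nor far, it is *intermediate*.

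Delete the products with $\delta<v_i\le\delta_0$ or with intermediate $T_i$. Delete the lots with $K_i(q)>\beta_iq$ or $\epsilon p_i(q)>\beta_iq$. The remaining products that are not heavy are *light*.

*Level $j$* consists of the *clustered* products, with $T_i$ near $c_j$, and the *scattered* products, with $T_i$ far and in $(c_{j-1},c_j)$. Every remaining product has a level. The scattered products of a level are light and have $\sum v_i\le\epsilon$. Level 1 has none.

### 4.2 Windows and Classes of Lots

For a scale $c$, a *window* has length $w=c/A_2$. A *frame* has length $F=A_1^2c$ and consists of $H=A_1^2A_2$ windows. We write $w_j,F_j$ when $c=c_j$. Let $F_0$ be the largest power of two such that $A_4F_0$ is at most $c_1$ and at most every lot duration.

If a product has $D$ demands in a window, its *recorded demand* $\hat D$ is $\min(D,B_i)$ rounded down to a multiple of $\lceil B_i/A_3\rceil$. The rounding loses less than $B_i/A_3$ and leaves at most $A_3+1$ values. Using an auxiliary coin, we also replace $\hat D$ by zero with probability at most $2/A_3$, so that all its probabilities become multiples of $A_3^{-2}$.

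A lot of duration $p$ receives a *charged length* $u$ and a class as follows.

- If $p$ is far and in $(c_{j-1},c_j)$, then $u=p$. These lots form the *fluid* class $f_j$.
- If $p$ is near $c_j$, then $u=\ell w_j$ with $\ell=\lfloor p/w_j\rfloor-1$. The lot has the *rigid* class $(j,\ell)$.
- If $p$ is intermediate, then $u=0$ and the lot has no class.

Its *charged cost* is $K+p-u$, and its *net reward* is its reward computed with this cost. *Charged time* is time with each lot counted at its charged length. Thus reward minus real time equals net reward minus charged time. Every retained lot satisfies
$$u\le p\le\beta_iq/\epsilon,\qquad|\text{net reward}|\le3\beta_iq/\epsilon. \tag{4}$$

The *usage* of a collection of lots is the vector of its total charged lengths by class. Let $C_j$ be the set of fluid and rigid classes of levels at most $j$, and let $S_j=C_{j-1}\cup\{f_j\}$. There are at most $d=k(AA_2+1)$ classes. At level $j$, a lot is *short* if it has no class or has a class in $S_j$.

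By (4), $p\le v_iT_i/\epsilon$. It follows from (3) that all lots of a light level-$j$ product are short. The lots of a heavy level-$j$ product are short or rigid of level $j$.

### 4.3 The Value of a Window

For each $j$ we build a finite list $\mathcal L_j$ of *routines*, which operate the products of levels at most $j$ for one frame. Routine $\alpha$ has a label $(g_\alpha,\zeta_\alpha)$ with $\zeta_\alpha\in[0,2]^{C_j}$. These numbers represent its net reward rate and the rates at which it offers time to slower products. Put
$$\phi_j(\pi)=\max_{\alpha\in\mathcal L_j}(g_\alpha+\pi\cdot\zeta_\alpha),\qquad\pi\in[0,1]^{C_j}.$$
The list $\mathcal L_0$ has one routine, which idles for time $F_0$ and has $g=0$.

Fix $j\ge1$, and write $c,w,F,F'$ for $c_j,w_j,F_j,F_{j-1}$. Let $y=(y_{iq})$ denote rates of making the retained lots of the scattered products. Let $Uy$ be their usage rate, and let $R_{iq}$ be the net reward of lot $(i,q)$ at empty stock. For $z\in\mathbb R_+^{S_j}$, define $\Psi(z)$ by the following linear program in nonnegative variables $\tau_\alpha$ ($\alpha\in\mathcal L_{j-1}$), $y$ and $b$:
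$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_\alpha\tau_\alpha g_\alpha+R\cdot y-\|b\|\\
\text{subject to}\quad&\textstyle\tau:=\sum_\alpha\tau_\alpha\le1,\qquad\sum_qq\,y_{iq}\le\lambda_i\tau,\\
&\textstyle z_\sigma+(Uy)_\sigma\le\sum_\alpha\tau_\alpha\zeta_{\alpha\sigma}+b_\sigma\quad(\sigma\in C_{j-1}),\\
&z_{f_j}+(Uy)_{f_j}+\tau\le1+b_{f_j}.
\end{aligned}\tag{5}$$
The vector $b$ is the time by which the window is stretched. The function $\Psi$ is nonincreasing and 1-Lipschitz, and $\Psi(0)\ge0$. The same holds for
$$\Psi_\pi(z)=\max_{o\in[0,2]^{S_j}}\{\pi\cdot o+\Psi(z+o)\},$$
in which time $o$ is offered to slower products at prices $\pi$.

### 4.4 The Frame Problem

Given $\pi$, the *frame problem* is a Markov decision problem with $H$ windows. The clustered products have book stocks (2), driven by independent recorded demands. At the start of a window not already in a block, the controller chooses one of the following.

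1. **A free window.** Each clustered product orders a multiset of short lots of total size at most $2B_i$. It pays their charged costs and accepts some of their units. Its number $a_t$ counts these units and any committed in the preceding block, and it receives $G_i(x_t+a_t)-G_i(x_t)$. If the orders have total usage $wz$, the controller also receives $w\Psi_\pi(z)$.
2. **A block** of $\ell$ windows, for a rigid class $\sigma=(j,\ell)$. All $a_t$ vanish during the block, and a free window of the same frame must follow it. An *offered* block pays $\pi_\sigma\ell w$. An *owned* block belongs to a heavy clustered product. That product pays the charged cost of one of its lots of class $\sigma$, of size $q$ say, and commits to accept a chosen number of units, at most $\min(q,B_i-x_t)$.

This problem still has exponentially many states. The histories of the heavy products' recorded demands, however, form a tree of bounded size. Write $P(\nu)$ for the probability of its node $\nu$.

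A *pattern* $\omega$ marks the nodes consistently as free windows or as parts of offered or owned blocks. At each free node, it also allots a usage vector to each heavy product and one usage vector to the light clustered products together. The entries of these vectors are multiples of $\eta w/(d(k+1))$ in $[0,F]$. The set $\Omega$ of patterns has size bounded in terms of the constants in (3) up to $A_3$.

The value $\mathrm{Val}_\pi(\omega)$ is the sum of three parts.

- **Machine part.** This is the expected payment from offered blocks and from the terms $w\Psi_\pi(z)$, where $wz$ is the total allotment at the node.
- **Heavy part.** This is the sum of each heavy product's best expected payoff within its blocks and allotments. In testing an allotment, charged lengths are rounded down to multiples of $\eta w/(2kB_i)$. The true total usage therefore exceeds the allotments by at most $\eta w$ per window.
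- **Light part.** This is the best total expected payoff $L(\omega)$ of independent randomized policies for the light clustered products. Each sees the node and its own book stock, and orders only at free nodes. Their expected total usage, given the node, must not exceed the allotment.

For each $\pi$ whose entries are multiples of $\eta/d$, select a pattern of greatest value. It defines a routine in $\mathcal L_j$. Its *offer vector* is the sum of the maximizing vectors $wo$ over the free windows, plus $\ell w$ in class $(j,\ell)$ for each offered block. Let $F\zeta$ be the mean offer vector, and let $g=\mathrm{Val}_\pi(\omega)/F-\pi\cdot\zeta$. The label is $(g,\zeta)$ with its entries rounded down to multiples of $\eta/d$.

### 4.5 Running a Routine

A routine of level $j$ is called with one queue for each class in $C_j$. The queues hold lots ordered by slower products. The routine follows its pattern and the product policies just computed.

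In an owned block it makes the owner's lot. In an offered block it makes one lot from the matching queue, or idles for time $\ell w$ if that queue is empty. If fewer than $q$ units of a lot are to be accepted, the smaller lot is made and the machine idles for the rest of $p_i(q)$.

Recorded demands are read from the first $w$ time units of a free window, or from the first $\ell w$ units of a block. These are fresh segments of independent Poisson processes, so they have the law assumed in the frame problem.

For a free node, let $z$ be the total allotment divided by $w$, plus $o$. Take an optimal solution of (5) at $z$. Keeping $\tau$, $R\cdot y$ and $Uy$ fixed, move $y$ to a vertex. Then all but at most $d+1$ scattered products either are unused or use one size $q$ at rate $\lambda_i\tau/q$. Drop the exceptions and any product with $R_{iq}<0$. This lowers $R\cdot y$ by at most $(d+1)\delta\le\eta$. The window then proceeds as follows.

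1. Form a *work list* from the orders of the clustered products. For each $\sigma\in S_j$, add lots from its queue until their charged length reaches $wo_\sigma$ or the queue is empty.
2. Make $N$ calls to routines of level $j-1$, each time choosing $\alpha$ with probability $\tau_\alpha/\tau$. Here $N$ is $\tau w/F'$, rounded up or down at random so that $E[N]F'=\tau w$.
3. Each call advances the clock of the scattered products by $F'$. A scattered product uses the windows and frames of scale $c=T_i$, and reads its demands from the initial part of each window as above. It simulates an *ideal stock*, which starts uniform on $\{1,\dots,q\}$ and is refilled instantly by $q$ units on reaching zero. It orders the ideal lots one window late by the rule of Lemma 2, in as many complete frames as fit into $NF'$.
4. Scattered products with equal $T_i$ form a *group*. The work list is one more group, whose single window comprises all $N$ calls. In each call, the queue of class $\sigma\in C_{j-1}$ is that of a random group, drawn in proportion to its share of $z_\sigma+(Uy)_\sigma$.
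5. Lots without a class in $C_{j-1}$ are made directly, between calls. So is any lot still unmade at the end of its group's window. Finally, the machine idles if necessary until the window has lasted $w$ units of charged time.

The output policy repeats forever a top-level routine whose label $g$ is the largest over all trials.

## 5 Two Approximation Lemmas

### 5.1 Replacing Real Stocks by Book Stocks

Let $T_i\in[c/A,cA]$, and cut a frame into windows $I_t=((t-1)w,tw]$. Put $H_0=A_1A_2$. Let lots of product $i$ be delivered by any nonanticipating rule that keeps its stock at most $B_i$. Call a lot *counted* if it is delivered in some $I_t$ with $H_0<t<H$.

**Lemma 2:** *Order each counted lot in the window after its delivery, omitting any order of total size above $2B_i$. One can choose the accepted numbers $a_t$ in (2), without anticipation, so that their expected book value is at least the expected value of the counted units minus $O(\eta)v_iF$.*

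*Suppose also that a counted lot lasts at most $Ac$ and was started with room in the buffer. Then its accepted number can be committed, with room in the book stock, at any window boundary before its completion and at least one window after its start.*

*Proof:* Drop the index $i$. If $B\le8/\eta$, designate every counted unit. Otherwise, designate all except every $(1/\eta)$th one. Accept, or commit, as many designated units as there is room for.

Let $D_t$ be the demand in $I_t$. Consider the event that the following all hold:

(a) The first $H_0/2$ windows contain at least $2B$ demands.

(b) The auxiliary coin changes no recorded demand.

(c) If $B\le8/\eta$, no demand occurs within time $2w$ after a delivery. If $B>8/\eta$, every $D_t$ is at most $\eta B/8$.

Condition (a) fails with probability $O(A/A_1)$ by Chebyshev's inequality, and (b) fails with probability at most $2H/A_3$. For (c), note that $\lambda w\le2BA/A_2$. For small $B$, the failure probability is at most $2\lambda w(B+\lambda F)$ by (1). For large $B$, Markov's inequality for $D_t(D_t-1)$ bounds it by $2H(8\lambda w/(\eta B))^2$. Both bounds are $O(A^2A_1^2/(\eta^2A_2))$. By (3), the event has probability at least $1-\eta^2$.

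Work on this event. Let $Q_t$ be the number of counted units delivered in $I_{t-1}$, and let $\bar a_t$ be the number designated. Condition (c) gives $Q_t\le2B$. Let $X_t$ be the real stock at time $(t-1)w$.

Take $t>H_0/2$, and assume inductively that $a_u=\bar a_u$ for $u<t$. By (a), there is a last index $s<t$ with $x_s\le\hat D_s$. Unrolling (2) gives
$$x_t+\bar a_t=\sum_{u=s}^t\bar a_u-\sum_{u=s+1}^{t-1}\hat D_u .$$
With $D_0=0$, we also have
$$X_t\ge\sum_{u=s}^tQ_u-\sum_{u=s-1}^{t-1}D_u .$$

For small $B$, condition (c) shows that the demands of $I_{s-1}$ and $I_s$ precede all these deliveries, so their two terms can be omitted. Moreover $\hat D_u=D_u$ for $s<u<t$. Hence $x_t+\bar a_t\le X_t$.

For large $B$, we have $\sum\bar a_u\le(1-\eta)\sum Q_u+1$, and so
$$x_t+\bar a_t\le(1-\eta)X_t+D_{s-1}+D_s+HB/A_3+1\le(1-\eta)X_t+\eta B/2. \tag{6}$$

In both cases the designated units fit. At a boundary as in the second assertion, we have $t>H_0/2$, $\bar a_t=0$ and $X_t+q\le B$. The designated units of the lot are already known. For large $B$ they number at most $(1-\eta)q+1$. The same bounds show that they fit, which completes the induction.

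The $y$th last of the $Q_t$ real units entered a position at least $X_t-y+1$. The $y$th last book unit enters position $x_t+a_t-y+1$, which is at most $\eta B$ higher. This costs at most $\eta\beta$ per unit. The undesignated units cost at most another $\eta\beta$ per counted unit.

Off the event, the loss is at most $2\beta$ per counted unit. By (1), the number of counted units has $L^2$ norm at most $3\lambda F$. The Cauchy–Schwarz inequality finishes the proof. *Q.E.D.*

### 5.2 Replacing Policies by Patterns

The next lemma says that little is lost by fixing the pattern without looking at the light products.

**Lemma 3:** *The optimal value of the frame problem is at most $\max_\omega\mathrm{Val}_\pi(\omega)+2\eta F$.*

*Proof:* Take an optimal deterministic policy. Let $\xi=(\xi_{it})$ collect the recorded demands of the light products. For fixed $\xi$, all decisions are functions of the node. By (4), product $i$ uses at most $v_iF$ in a window. Rounding the usages up therefore gives a pattern $\omega(\xi)$, and lowers the machine part by at most $\eta F$.

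Averaged over the tree, the heavy products earn at most the heavy part of $\omega(\xi)$. Let $\Lambda(\xi)$ be the light products' payoff, averaged in the same way. It remains to show that $E\Lambda(\xi)\le EL(\omega(\xi))+\eta F$.

Fix $\omega$, and let $\omega_\nu$ be its light allotment at $\nu$. The problem defining $L(\omega)$ is a feasible, bounded linear program in occupation measures. By duality, there are price vectors $\theta_\nu\ge0$ with
$$L(\omega)=\sum_\nu P(\nu)\,\theta_\nu\cdot\omega_\nu+\sum_iJ_i(\text{root},B_i).$$
Here $J_i(\nu,x)$ is the optimal value-to-go of product $i$ alone, when it pays these prices for its usage. Since it may order nothing, $0\le J_i\le H\beta_iB_i\le Hv_iF$.

Let $\bar J_i(\nu,x)$ be the conditional mean of $J_i(\cdot,x)$ over the children of $\nu$, with value zero after the last window. Under the chosen policy, the stock $x$ and the accepted number $a$ of product $i$ at a node of window $t$ depend only on the earlier entries of $\xi$. Define
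$$\Delta_{it}=\sum_{\nu\text{ in window }t}P(\nu)\Big[\bar J_i\big(\nu,(x-\xi_{it})^++a\big)-E_{\hat D}\,\bar J_i\big(\nu,(x-\hat D)^++a\big)\Big],$$
where $\hat D$ is an independent copy of $\xi_{it}$. These variables are orthogonal, have mean zero, and satisfy $|\Delta_{it}|\le Hv_iF$. Their sum $\Delta(\omega)$ therefore satisfies $E\Delta(\omega)^2\le H^3F^2\delta$.

When $\omega=\omega(\xi)$, the orders are admissible for $\omega$ and respect its allotments. Sum the Bellman inequalities for the $J_i$ over products and nodes, with weights $P(\nu)$. The result is $\Lambda(\xi)\le L(\omega)+\Delta(\omega)$. Finally, (3) gives
$$E\max_\omega\Delta(\omega)\le F\sqrt{|\Omega|H^3\delta}\le\eta F.$$
*Q.E.D.*

## 6 Analysis of the New Algorithm

**Theorem 1:** *For the model of Section 3.1 and every $\epsilon>0$, one can compute a policy whose long-run average expected profit, taken as a lower limit from any initial stocks, is at least $\rho^*-\epsilon V$. One can also compute $\rho^*$ to within $\epsilon V$. The running time is $C(\epsilon)$ times a polynomial in the input length, where $C$ is computable and the degree does not depend on $\epsilon$.*

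### 6.1 Proof

We show that the labels bound every policy from above, and then that the routines attain their labels.

#### 6.1.1 The Upper Bound

Fix a policy that uses only retained lots, and cut time into consecutive frames of length $F_j$. Among the lots completed in one such frame, let $W$ be the net reward of the products of levels at most $j$. Let $Z$ be the usage, in the classes $C_j$, of the products of higher levels.

**Lemma 4:** *There are numbers $e_j$, with $\epsilon\le e_j\le\epsilon+O(j\eta)$, such that for all $\pi\in[0,1]^{C_j}$,*
$$E[W+\pi\cdot Z\mid\text{history at the start of the frame}]\le F_j(\phi_j(\pi)+e_j).$$

*Proof:* For $j=0$, take $e_0=\epsilon$. Assume the result for $j-1$.

*Step 1: one window.* Consider a window of level $j$. Among the lots completed in it, let $wz$ be the usage in $S_j$ of the clustered and higher-level products. Let $W^-$ be the net reward of the scattered and lower-level products. We claim that
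$$W^-\le w\Psi(z)+e_{j-1}w+\mathcal E, \tag{7}$$
where $\mathcal E\ge0$ and $E\mathcal E=O(\eta)w$.

The window consists of frames of length $F'$. Call one *inactive* if a lot started by its beginning ends after its end. Nothing is completed in an inactive frame, and inactivity is known when the frame begins. Let $\tau w$ be the total length of the other frames.

Let $(W',Z')$ be the sum of the level-$(j-1)$ vectors $(W,Z)$ over these frames. Let $(\bar W,\bar Z)$ be the sum of their conditional means. By (1) and (4), each coordinate of each summand has $L^2$ norm $O(F'/\epsilon)$. Orthogonality of martingale differences gives
$$E\big[|W'-\bar W|+\|Z'-\bar Z\|\big]=O\big(d\sqrt{F'w}/\epsilon\big)\le\eta w. \tag{8}$$
By induction, $\bar W+\pi'\cdot\bar Z\le\tau w(\phi_{j-1}(\pi')+e_{j-1})$ for all $\pi'\in[0,1]^{C_{j-1}}$. The minimax theorem then yields weights $\tau_\alpha\ge0$ with sum $\tau$ such that
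$$\bar W\le w\sum_\alpha\tau_\alpha g_\alpha-\Big\|\Big(\bar Z-w\sum_\alpha\tau_\alpha\zeta_\alpha\Big)^+\Big\|+e_{j-1}\tau w. \tag{9}$$

Let $wy_{iq}$ be the numbers of completed lots of the scattered products. Scale them down, product by product, just enough to meet $\sum_qqy_{iq}\le\lambda_i\tau$. Each lot has net reward at most $R_{iq}\le\beta_iq$. By (1), these products therefore earn at most
$$wR\cdot y+\sum_i\beta_i(B_i+D_i-\lambda_i\tau w)^+,$$
where $D_i$ is the demand in the window. The last sum is at most $\epsilon(1-\tau)w+\sum_i\beta_i(B_i+|D_i-\lambda_iw|)$. The second term has mean at most $\sum_iv_i(T_i+\sqrt{T_iw})\le\eta w$.

A lot of class $f_j$ has a duration $p$ between $A_4F'/A_1^2$ and $c/A_4$. At most one such completed lot began before the window. Each of the others makes frames of total length at least $p-2F'$ inactive. Hence $z_{f_j}+(Uy)_{f_j}+\tau\le1+\eta$.

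In the classes $C_{j-1}$, we have $w(z+Uy)\le Z'$. Insert $\tau_\alpha$ and $y$ into (5), with the least feasible $b$. Now (8) and (9) give (7), because $\epsilon(1-\tau)+e_{j-1}\tau\le e_{j-1}$.

*Step 2: copying the frame.* Ignore the lots completed in the first $H_0$ windows or in the last window. By (1), they contribute at most $O(A_1c)\le\eta F$ to the expectation.

We build a policy for the frame problem whose window $t+1$ copies real window $t$. Suppose that a counted lot of class $(j,\ell)$ ends in $I_t$. It began no later than $(t-\ell-1)w$, so the real windows $t-\ell,\dots,t-1$ contain no completion. Make their copies $t-\ell+1,\dots,t$ a block. The block is owned if the lot belongs to level $j$, and offered otherwise. It begins at least one window after the real lot begins, and window $t+1$ is free.

All other windows are free. In them the clustered products order their counted short lots. Accepted and committed numbers are chosen by Lemma 2.

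Each decision uses only the real history up to the start of its window. That history is independent of the recorded demands still to come. So the expected payoff is at most the optimal value of the frame problem.

By Lemma 2, the clustered products lose $O(\eta)F$ in expectation. The offered blocks collect the part of $\pi\cdot Z$ due to counted rigid lots of level $j$. In any one window, the higher-level products use at most $2w$ in each class of $S_j$. Their usage divided by $w$ is therefore an admissible $o$ in $\Psi_\pi$. By (7), the free windows collect $W^-$ and the rest of $\pi\cdot Z$, up to $(e_{j-1}+O(\eta))w$ each. A free window that copies nothing pays $w\Psi_\pi(0)\ge0$.

Lemma 3 now bounds the left side of Lemma 4 by $\max_\omega\mathrm{Val}_\pi(\omega)+(e_{j-1}+O(\eta))F$. This proves the result for $\pi$ on the grid, since rounding the label costs $O(\eta)$. For other $\pi$, round up to the grid and use $Z\ge0$ and $\|\zeta_\alpha\|\le2d$. *Q.E.D.*

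#### 6.1.2 Attaining the Bound

**Lemma 5:** *Call a level-$j$ routine with label $(g,\zeta)$, from any history and with any queues. Let $W$ be the net reward of the products of levels at most $j$, and let $\Theta\ge F_j$ be the charged duration of the call.*

*(i) The offer vector lies in $[0,2F_j]^{C_j}$ and has mean at least $F_j\zeta$. Its law depends only on the routine. From each queue, the routine makes either all the lots or a total charged length at least equal to the offer.*

*(ii) $E[W-(\Theta-F_j)]\ge F_j(g-e_j')$, where $e'_j=O(j\eta)$.*

*Proof:* Part (i) holds by construction. We prove (ii) by induction, starting from $e_0'=0$.

By Lemma 1, all lots have room, and the clustered products earn at least the heavy and light parts of the pattern's value. A block lasts exactly $\ell w$ in charged time. It therefore suffices to prove the following for a free window, given its node. The net reward of the scattered and lower-level products, minus the charged time beyond $w$, has mean at least
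$$w\Psi(z)-(e'_{j-1}+O(\eta))w. \tag{10}$$

*Rewards.* By induction, the lower calls contribute at least $w\sum_\alpha\tau_\alpha g_\alpha-e'_{j-1}w$, after subtracting the time by which each exceeds $F'$. An ideal stock is stationary and earns $\lambda_iR_{iq}/q$ per unit of its clock. The uncounted parts of its frames, and its final incomplete frame, lose at most $O(\eta)v_iw$. Lemmas 1 and 2 then show that the scattered products earn at least $wR\cdot y-O(\eta)w$.

*The work list.* Its usage exceeds $wz$ by $O(\eta)w$ in expected norm. Indeed, the heavy products contribute at most $\eta w$, and overshoot in drawing from the queues contributes at most $dc/A_4$. Given the node, the light products are independent and each uses at most $v_iF$. Their fluctuations contribute at most $dF\sqrt\delta$.

*Scattered orders.* The number of ideal lots in an interval with $D$ demands is $\lfloor(Y+D)/q\rfloor$, where $Y$ is uniform on $\{0,\dots,q-1\}$ and independent of $D$. Conditioning on $D$ shows that its variance is at most twice its mean. The actual orders are a subset of the ideal lots, one window later. By (4), the mean ideal usage per unit of clock is at most $\sum_iv_i/\epsilon\le1$.

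*Lots left unmade.* Fix $\sigma\in C_{j-1}$ and a scattered group with window $w'$. In one such window, both its ideal usage and the offers it receives have standard deviation $O(\sqrt{F'w'})$. By (i), the charged length left unmade is at most the positive part of their difference.

By (5) and the proportional draw, the differences of the means add up to at most $wb_\sigma$ over all groups and windows. Here the work list is counted at its planned usage $wz_\sigma$. The offers to the work list have standard deviation $O(\sqrt{F'w})$.

The lengths $w'$ are distinct powers of two and are at least $A_4F'/(A_1^2A_2)$. The fluctuations, summed over all classes, groups and windows, thus cost at most
$$O(dw)\Big(\sqrt{F'/w}+\sum_{w'}\sqrt{F'/w'}\Big)\le\eta w.$$
The sum is geometric, so the number of groups does not matter. If $\tau=0$, then $y=0$ and $z_\sigma\le b_\sigma$, which gives the same bound directly.

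*Fluid lots.* The ideal usage in class $f_j$ has mean at most $w(Uy)_{f_j}$ and variance $O(wc/A_4)$. Also $NF'\le\tau w+F'$. By (5), the expected amount by which $NF'$ and the lots of class $f_j$ together exceed $w$ is at most $wb_{f_j}+O(\eta)w$.

Adding these estimates gives (10). *Q.E.D.*

#### 6.1.3 The Guarantee

Take a policy whose upper-limit profit rate is at least $\rho^*-\epsilon$, and a sequence of horizons along which this limit is attained.

The intervals $(\delta,\delta_0]$ of the $1/\epsilon$ thresholds are disjoint. For one threshold, the products with $v_i\in(\delta,\delta_0]$ therefore have $\sum v_i\le\epsilon$. Fix that threshold.

If a number is intermediate for a usable $s$, then the factor separating it from the nearest critical point lies in $(M_s,M_{s+1}]$. So it is intermediate for at most one $s$. For each $s$, add the $v_i$ of the products with intermediate $T_i$ to the expected fraction of time spent on intermediate lots. These sums total at most 2. Along a subsequence of the horizons, one of them is at most $2\epsilon$. Fix that trial.

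Simulate the policy, but replace every deleted lot, and every lot of a deleted product, by idleness. Stocks can only fall, so the remaining lots are admissible and earn no less. The deleted products earned $O(\epsilon)$ per unit time. Every other deleted lot earned less than $\epsilon$ times its duration. Passing to net rewards costs at most $2\epsilon$ per unit time for intermediate lots, and $2A/A_2$ for rigid ones. Lemma 4 at level $m$, with $\pi=0$, now gives
$$\rho^*\le\phi_m(0)+O(\epsilon). \tag{11}$$

Let $g$ be the label of the output routine. Put $\gamma=\min(1,g-e_m')$, where $e'_m=O(\epsilon)$ belongs to that routine's own trial. If one call has real duration $t\ge F_m$, Lemma 5 gives
$$E[\text{reward}]\ge E[t-F_m]+F_m(g-e_m')\ge\gamma E[t].$$
This holds from every history, and calls have bounded rewards and durations. The policy therefore earns at least $\gamma$ per unit time. By (11) and $\rho^*\le1$, we have $\rho^*-O(\epsilon)\le\gamma\le\rho^*$. Rescaling $\epsilon$ by an absolute constant gives the stated accuracy.

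#### 6.1.4 Running Time

The numbers of trials, levels, prices, nodes and patterns depend only on $\epsilon$. The functions $\Psi_\pi$ are given by linear programs. So is $L(\omega)$, whose size is polynomial when an order is built one lot at a time, with its total size as an additional state variable.

For a heavy product and an allotment, a knapsack recursion over total size and rounded usage gives the cheapest order of each size within one class. A second recursion over total size combines the classes. Dynamic programming over the node, the book stock and the committed number then gives the heavy part.

Each of these problems has size at most a function of $\epsilon$ times a fixed polynomial. Poisson probabilities are needed only to accuracy $A_3^{-2}$. Labels are rounded at every level, so bit lengths do not compound. This completes the proof of Theorem 1. *Q.E.D.*

### 6.2 A Relative Guarantee and Some Remarks

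**Corollary 1:** *Fix $\kappa\ge1$. Suppose that some lot sizes $q_i\le B_i$ satisfy*
$$\sum_i\frac{\lambda_ip_i(q_i)}{q_i}\le\kappa,\qquad\sum_i\frac{\lambda_i\,(G_i(q_i)-K_i(q_i))}{q_i}\ge\frac V\kappa.$$
*Then a policy with average profit at least $(1-\epsilon)\rho^*$ can be computed in time $C(\epsilon,\kappa)$ times a fixed polynomial in the input length.*

*Proof:* Start with empty stocks and count demands only while the machine is idle. At every $q_i$th counted demand for product $i$, start a lot of size $q_i$. The stock is then zero. Per unit of idle time, this policy earns at least $V/\kappa$ and works for at most $\kappa$. Hence $\rho^*\ge V/(\kappa(1+\kappa))$, and Theorem 1 applies with accuracy $\epsilon/(\kappa(1+\kappa))$. *Q.E.D.*

- Remark 1: If a lost sale is charged $r_i$, the average cost equals $\sum_i\lambda_ir_i$ minus the average profit. Theorem 1 thus gives the same additive guarantee for long-run average cost. It gives no relative guarantee when the optimal cost is much smaller than $V$.
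- Remark 2: The proof also describes a near-optimal policy. The orders of each product depend only on its own demands, on random numbers, and on the demands of a set of heavy products whose size depends only on $\epsilon$.

## 7 A Hardness Result

The next reduction is in the spirit of those for deterministic lot scheduling [4].

**Theorem 2:** *Unless P = NP, no algorithm for the model of Section 3.1 computes $\rho^*$ to within $\epsilon V$ in time polynomial in the input length and $1/\epsilon$.*

*Proof:* In 3-Partition, we are given integers $a_1,\dots,a_{3m}\in(b/4,b/2)$ with sum $mb$. We must decide whether they split into $m$ sets of sum $b$. This is NP-complete even with unary data [5].

Put $P=m(b+1)$, $\Delta=1/(2P(b+2))$ and $B=(4P/\Delta)^2$. Product 0 has $p_0=1$ and $L_0=b$. Product $i\ge1$ has $p_i=a_i$ and $L_i=P-a_i$. For every product and lot size, set
$$B_i=B,\quad\lambda_i=B/L_i,\quad h_i=0,\quad r_i=p_i(q)=p_i,\quad K_i(q)=(B-1)p_i .$$
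Only a full lot has positive reward, and that reward equals its duration. After a full lot, $B$ demands must arrive before the next full lot of that product can start. This waiting time has mean $L_i$ and standard deviation at most $P/\sqrt B=\Delta/4$.

Suppose that a partition exists. Cycle through its sets, making product 0 before each set and waiting whenever the next product is not ready. The expected wait is at most $\Delta/4$ per lot, so $\rho^*\ge1-\Delta/4$.

Suppose that no partition exists. First consider schedules in which successive lots of product $i$ are separated by gaps of at least $L_i$. Rounding down makes all start times integers. Call a unit slot *wasted* if the machine is idle, or if product 0 is ready but is not being made.

Any $2P$ consecutive slots without waste would contain $m$ consecutive gaps of length $b$ between lots of product 0, each filled exactly. No other product could occur twice in these gaps, so they would give a partition. Hence at least a fraction $1/(2P)$ of the slots is wasted.

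Let $u$ be the utilization. Product $i\ge1$ contributes at most $a_i/P$ to $u$. So product 0 is kept waiting for a fraction at most $(b+1)(1-u)$ of the time. It follows that $(b+2)(1-u)\ge1/(2P)$, that is, $u\le1-\Delta$.

The full lots of any policy form such a schedule once we insert, after each lot, the amount by which its random waiting time falls short of $L_i$. This adds at most $\Delta/4$ per lot in expectation. Hence $\rho^*\le(1-\Delta)(1+\Delta/4)\le1-3\Delta/4$.

Since $V\le4mB$, the accuracy $\epsilon=\Delta/(20mB)$ separates the two cases. Both $B$ and $1/\epsilon$ are polynomially bounded. *Q.E.D.*

## 8 Conclusions

For the lost-sales SELSP studied here, the exponential number of states is no obstacle to near-optimal control at any fixed additive accuracy. Only a bounded number of products and time scales need to be coordinated in detail, and linear programming handles the rest. Several questions remain open: (i) reducing the very large constant $C(\epsilon)$, (ii) obtaining a relative guarantee for cost, and (iii) treating backorders, unit-by-unit delivery, or the machine failures and preventive maintenance of [2, 7].
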